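# WARM STARTS IN ONLINE CONVEX OPTIMIZATION: THE SHARP REGRET FRONTIER WITH AND WITHOUT CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that is handed a warm start should pay little when that point is optimal and recover quickly when it is not. We determine the least regret attainable at distance $\varepsilon$ from the offline optimum, given a regret budget $C$ at distance zero. One formula covers convex and $\mu$-strongly convex losses. For interior distances and $\mu D\le L/2$, where $D$ is the diameter and $L$ the Lipschitz constant, it holds up to absolute constants for every horizon, budget and dimension. Its leading constant is asymptotically exact. In dimension at least two, one algorithm attains it at all distances simultaneously, up to the additive budget. The formula gives the sharp price of not knowing the distance. It also shows that regret logarithmic in the horizon is necessary at a known distance in the plane, but not on the line. Finally, when $\mu$ is unknown and a fixed budget must hold on all convex tasks, the optimal coefficient of logarithmic regret asymptotically doubles for deterministic first-order learners.

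## 1 Introduction

A parameter inherited from an earlier task may be nearly optimal for the next one, or it may be misleading. The learner finds out only while incurring losses.

Anonymous (2026) studies this situation in online convex optimization. There are $n$ rounds, the losses are $L$-Lipschitz, and the domain has diameter $D$. The quality of the warm start $h$ is its distance $\varepsilon$ to the set of offline minimizers. That paper places the minimax regret with known distance between $L\varepsilon\sqrt n/8$ and $L\varepsilon\sqrt n$. It then proves that no algorithm attains this rate, up to a constant, at every unknown distance. The impossibility is qualitative, and three questions are left open: the sharp price of unknown distance, the necessity of the harmonic term under strong convexity, and the tradeoff between consistency and sensitivity under strong convexity.

We answer all three by computing one quantity. Require regret at most $C$ whenever $h$ is optimal, and minimize the worst-case regret at distance exactly $\varepsilon$. In dimension at least two, the answer is

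$$(1+o(1))\max_{0\le r\le\varepsilon}\Big\{Lr\sqrt{2n\Lambda}-\frac{\mu n}{2}r^2\Big\},\qquad \Lambda=\ln\Big(e+\frac{e\mu\varepsilon\sqrt n}{L}+\frac{L\varepsilon\sqrt n}{C}\Big).$$

The error vanishes uniformly as $\Lambda\to\infty$, $\Lambda/n\to0$ and $\mu D/L\to0$. Outside this limit, the formula holds up to absolute constants once $\Lambda$ is capped at $n$. As curvature grows, it passes from $L\varepsilon\sqrt{2n\Lambda}$ to $L^2\Lambda/\mu$.

The logarithm $\Lambda$ is a sum of two costs. The learner first needs enough evidence to leave $h$, and then has to locate the optimum on a sphere around $h$. Our adversary collects both costs within one task.

**Contributions.**

- **The frontier.** Theorem 4 is the main result. It combines an algorithm that does not use $\varepsilon$ (Theorem 2) with a lower bound for all randomized full-information algorithms, including those given $\varepsilon$ (Theorem 3).
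- **Known and unknown distance.** Theorem 1 gives the known-distance value with its exact leading constant for $d\ge2$. Corollary 1 gives the sharp factor lost when the distance is withheld.
- **Unknown curvature.** One algorithm attains the rate above up to constants with neither $\varepsilon$ nor $\mu$ (Theorem 5). Its leading constant is larger by a factor of at most two, and Theorem 6 shows that deterministic first-order learners must pay this increase.

## 2 Related Works

**Warm starts.** The model is that of Anonymous (2026). We also take from that paper the idea of appending anchoring losses to fix the final optimizer. Under strong convexity, its upper bound is $\mu\varepsilon^2/2+(2L^2/\mu)\sum_{i\le n}1/i$ and its lower bound is $\mu\varepsilon^2/2$.

**Comparator-adaptive OCO.** A square-root logarithmic cost of adaptation is classical in unconstrained linear optimization (Streeter & McMahan, 2012; McMahan & Orabona, 2014; Orabona & Pál, 2016). Zhang et al. (2022) obtain the optimal tradeoff there, including the constant $\sqrt2$. Zhang & Ramdas (2026) give additively sharp two-point tradeoffs for linear losses, and Carmon & Hinder (2024) study the price of adaptivity in stochastic optimization. Thus the rate and constant of our formula at $\mu=0$ are known. In that case we add a lower bound at each prescribed optimizer distance inside a compact domain. Our main contribution concerns $\mu>0$ and the transition between the two cases.

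**Strongly convex losses.** Logarithmic regret is due to Hazan et al. (2007). Abernethy et al. (2008) solve linear and quadratic games using orthogonal gradients, and the second phase of our adversary adapts their construction. Meunier & Hendrickx (2027) show that OGD with the best steps of the form $1/(\lambda+\mu i)$ is exactly minimax among projected span methods, using a box in dimension $n$. Theorem 1 uses the same schedule, with a lower bound for arbitrary algorithms on any domain containing a disc. Mayo et al. (2022) use mixability to obtain comparator-adaptive rates for curved losses, with lower bounds of matching order. These results do not constrain the regret at the initial point.

**Unknown curvature and aggregation.** Universal methods adapt to curvature (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018; Wang et al., 2019; arXiv:2612.49342). Our algorithms use their device of second-order surrogate losses. They also use defensive forecasting (Vovk et al., 2005), the ridge forecaster of Vovk (2001) and Azoury & Warmuth (2001), and the gradient correction for constraints of Cutkosky (2020). Placing most of the prior weight on a benchmark goes back at least to Even-Dar et al. (2008).

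## 3 One-Task Setup

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D$, and let $h\in\mathcal K$. For $\mu\ge0$, a task in $\mathcal T_\mu$ is a fixed sequence of $n$ losses $\ell_i$ that are $\mu$-strongly convex and $L$-Lipschitz on $\mathcal K$. Each comes with a specified subgradient of norm at most $L$ at every point. Such losses exist only if $\mu D\le2L$, which we assume throughout.

The learner plays $w_i\in\mathcal K$ and then sees $\ell_i$. A *first-order* learner sees only $\ell_i(w_i)$ and the subgradient $g_i$ at $w_i$. Put

$$r_n(u)=\sum_{i=1}^n\big(\ell_i(w_i)-\ell_i(u)\big),\qquad r_n=\max_{u\in\mathcal K}r_n(u).$$

The distance of a task is $\operatorname{dist}(h,\arg\min_{\mathcal K}\sum_i\ell_i)$. For a possibly randomized algorithm $\mathcal A$, let $B_{\mathcal A}(\varepsilon)$ be the supremum of $\mathbb E[r_n]$ over tasks in $\mathcal T_\mu$ at distance exactly $\varepsilon$. The *frontier* is

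$$\mathfrak R(\varepsilon,C)=\inf\{B_{\mathcal A}(\varepsilon):B_{\mathcal A}(0)\le C\},\qquad C\in(0,\infty].$$

The algorithm in this infimum may depend on $\varepsilon$, so $\mathfrak R(\varepsilon,\infty)$ is the known-distance minimax regret.

Call $\varepsilon>0$ *interior* if $\mathcal K$ contains a ball of dimension $\min\{d,2\}$ and radius $\varepsilon$ centered at $h$. For $\mathcal K=[-D/2,D/2]$ and $h=0$, these are all $\varepsilon\in(0,D/2]$. Define

$$x=\frac{\mu\varepsilon\sqrt n}{L},\qquad s=\frac{L\varepsilon\sqrt n}{1+x},\qquad \Lambda_1=\ln\Big(e+\frac sC\Big),\qquad \Lambda_2=\Lambda_1+\ln(1+x),$$

$$\Psi(\Lambda)=\max_{0\le r\le\varepsilon}\Big\{Lr\sqrt{2n\Lambda}-\frac{\mu n}2r^2\Big\}=\begin{cases}L\varepsilon\sqrt{2n\Lambda}-\mu n\varepsilon^2/2,&x\le\sqrt{2\Lambda},\\ L^2\Lambda/\mu,&x>\sqrt{2\Lambda}.\end{cases}$$

Relative errors are measured by

$$\delta(\Lambda)=\frac{\ln(e\Lambda)}\Lambda+\frac{\mu D}L,\qquad \bar\delta(\Lambda)=\delta(\Lambda)+\sqrt{\frac\Lambda n}.$$

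All constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ are absolute. We read $1/\mu$ as $\infty$ when $\mu=0$.

## 4 Known-Distance Benchmark

The benchmark is the tuned OGD bound

$$V(\varepsilon)=\min_{\lambda>0}\Big\{\frac{\lambda\varepsilon^2}2+\int_0^n\frac{L^2\,dt}{2(\lambda+\mu t)}\Big\}=L\varepsilon\sqrt n\,\frac{v(x)}x,\qquad v(x)=\operatorname{arsinh}\frac x2+\frac{x}{x+\sqrt{x^2+4}},$$

where $v(x)/x=1$ at $x=0$.

**Theorem 1 (Known distance).** *OGD started at $h$ with steps $1/(\lambda+\mu i)$, for the minimizing $\lambda$, has $r_n\le V(\varepsilon)$ at distance $\varepsilon>0$. If $d\ge2$, $\mu D\le L/2$ and $\varepsilon$ is interior, then*

$$\mathfrak R(\varepsilon,\infty)\gtrsim V(\varepsilon)\qquad\text{and}\qquad \mathfrak R(\varepsilon,\infty)\ge\big(1-O(n^{-1/2}+\mu D/L)\big)V(\varepsilon).$$

*Proof idea.* Orthogonal gradients move a regularized leader outward until its distance from $h$ is exactly $\varepsilon$. The cumulative gradient there is so small that $\lceil\sqrt n\rceil$ anchoring rounds make it the optimizer.

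## 5 Unknown Distance

**Theorem 2 (One algorithm for all distances).** *For every $C\in(0,\infty)$ there is a deterministic first-order algorithm, using only $\mathcal K,h,n,L,\mu,C$, with the following guarantee. For every task in $\mathcal T_\mu$ and every $u\in\mathcal K$, with $\varepsilon=\|u-h\|$,*

$$r_n(u)\le C+\min\big\{3nL\varepsilon,\ \big(1+O(\delta(\Lambda_2))\big)\Psi(\Lambda_2)\big\}.$$

*Proof idea.* Several bettors wager against the learner, which plays so that their total capital never increases. One bettor represents $h$ and starts with capital $L^2/\mu$. The others are ridge forecasters and share capital $C$. Large regret against any comparator would make the total grow. Each action solves one smooth convex problem over $\mathcal K$.

## 6 Consistency, Sensitivity, and the Frontier

In this section, $\Lambda=\Lambda_1$ if $d=1$ and $\Lambda=\Lambda_2$ if $d\ge2$.

**Theorem 3 (Lower bound under a consistency budget).** *Let $\mu D\le L/2$, let $\varepsilon$ be interior, and let $C\in(0,\infty]$. Suppose that $B_{\mathcal A}(\varepsilon_0)+\mu n\varepsilon_0^2/2\le C$ for some $\varepsilon_0\in[0,\varepsilon]$. Then*

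$$B_{\mathcal A}(\varepsilon)\gtrsim\Psi(\min\{\Lambda,n\})\qquad\text{and}\qquad B_{\mathcal A}(\varepsilon)\ge\big(1-O(\bar\delta(\Lambda))\big)\Psi(\Lambda).$$

*Proof idea.* The adversary first runs a random walk along a line. It can anchor the task near $h$ at any time, so the learner cannot afford to gain much on a rare large excursion. After such an excursion, the adversary switches to orthogonal gradients. The two phases contribute $\Lambda_1$ and $\ln(1+x)$, respectively.

**Theorem 4 (The frontier).** *Let $\mu D\le L/2$ and let $\varepsilon$ be interior. For all $n\ge1$, $d\ge1$ and $C\in(0,\infty]$,*

$$\mathfrak R(\varepsilon,C)\asymp\Psi(\min\{\Lambda,n\})\qquad\text{and}\qquad\mathfrak R(\varepsilon,C)=\big(1+O(\bar\delta(\Lambda))\big)\Psi(\Lambda).$$

For example, fix $\mu,\varepsilon,a>0$, take $C=n^{-a}L^2/\mu$, and let $n\to\infty$. Up to a factor $1+O(\mu D/L)$, the coefficient of $(L^2/\mu)\ln n$ is $a+\frac12$ for $d\ge2$ and $a$ for $d=1$.

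With no budget, the harmonic term is necessary for $d\ge2$. On an interval, however, $\mathfrak R(\varepsilon,\infty)\asymp s\le L^2/\mu$, because a known distance leaves only two candidate optimizers.

To quantify the impossibility theorem of Anonymous (2026), take $0<\varepsilon_0\le\varepsilon_1$ with $\varepsilon_1$ interior, and define

$$\kappa=\inf_{\mathcal A}\ \sup_{\varepsilon_0\le\varepsilon\le\varepsilon_1}\frac{B_{\mathcal A}(\varepsilon)}{V(\varepsilon)},\qquad x_j=\frac{\mu\varepsilon_j\sqrt n}L\quad(j=0,1).$$

**Corollary 1 (Price of unknown distance).**

*(a) Let $\mu=0$ and $\Gamma=\ln(e\varepsilon_1/\varepsilon_0)$. Then $\kappa\asymp\sqrt{\min\{\Gamma,n\}}$. If $\Gamma\to\infty$ and $\Gamma/n\to0$, then $\kappa\sim\sqrt{2\Gamma}$.*

*(b) Let $\mu>0$ and $\Gamma=\ln(1/x_0)$. If $\mu D/L\to0$, $\Gamma\to\infty$ and $x_1\ge\sqrt{2\Gamma}$, then $\kappa\sim2\Gamma/\ln\Gamma$.*

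*(c) If $d\ge2$, $\mu D/L\to0$ and $x_0\to\infty$, then $\kappa\to1$.*

With curvature, only the distance scales below $L/(\mu\sqrt n)$ are expensive. Their price is nearly linear in their number, whereas the convex price is a square root.

## 7 Extension: Unknown Curvature

**Theorem 5 (Neither distance nor modulus).** *For every $C\in(0,\infty)$ there is a deterministic first-order algorithm, using only $\mathcal K,h,n,L,C$, with the following guarantee. For every $\mu\ge0$, every task in $\mathcal T_\mu$ and every $u\in\mathcal K$, with $\varepsilon=\|u-h\|$,*

$$r_n(u)\le C+\min\big\{nL\varepsilon,\ \big(1+O(\delta(\Lambda_2))\big)\Psi\big(\Lambda_2+\ln(1+x)\big)\big\}.$$

We have $\Psi(\Lambda_2+\ln(1+x))\le2\Psi(\Lambda_2)$, so the order in Theorem 2 is preserved. The second copy of $\ln(1+x)$ is necessary.

**Theorem 6 (Price of unknown curvature).** *Let $0<\mu D\le L/2$, let $\varepsilon$ be interior, and let $0<C\le L^2/\mu$. Suppose that a deterministic first-order algorithm $\mathcal A$ has regret at most $C$ on every task in $\mathcal T_0$ at distance zero. Then, on $\mathcal T_\mu$,*

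$$\sup_{\varepsilon/2\le\varepsilon'\le\varepsilon}B_{\mathcal A}(\varepsilon')\ge\big(1-O(\bar\delta(\Lambda_2))\big)\Psi\big(\Lambda_2+\ln(1+x)\big).$$

*Proof idea.* The learner cannot rule out linear losses, so its wealth on the linearized losses must stay nonnegative. To remain near an optimum at distance $\varepsilon$, it must raise that wealth from $C$ to roughly $L\varepsilon\sqrt n$. It must also estimate the optimum. A change of measure adds the two costs.

For fixed parameters and $n\to\infty$, the optimal regret over these distances therefore rises from $\frac{L^2}{2\mu}\ln n$ to $\frac{L^2}{\mu}\ln n$, both up to a factor $1+O(\mu D/L)$.

## 8 Limitations and Conclusion

The function $\Psi$ describes the cost of trusting a warm start, from linear losses through the logarithmic regime. Our lower bounds require an interior distance and $\mu D\le L/2$. The frontier's leading constant is identified only as $\bar\delta\to0$. Theorem 6 does not cover randomized or full-information learners.

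The algorithms use the horizon and are stated with countable mixtures. When $\Lambda_2\le n$, the proof of Theorem 2 uses only $O(\log n)$ components. We do not address bandit feedback.

## REFERENCES

- J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.
- Anonymous. Online convex optimization with warm starts: Upper and lower regret bounds. Submission to ICLR 2027, 2026.
- R. Ash. *Information Theory*. Interscience, 1965.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
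- E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- J. Mayo, H. Hadiji, and T. van Erven. Scale-free unconstrained online learning for curved losses. *COLT*, 2022.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
- E. Meunier and J. Hendrickx. Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646, 2027.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- *Revisiting universal online convex optimization.* arXiv:2612.49342, 2027.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.
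- M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. *NeurIPS*, 2012.
- T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- G. Wang, S. Lu, and L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*, 2019.
- Z. Zhang, A. Cutkosky, and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. *ICML*, 2022.
- Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

## A Notation and Proof Tools

Translate so that $h=0$. All norms are Euclidean.

### A.1 The function $\Psi$

The maximum defining $\Psi$ is attained at $r^*=\min\{\varepsilon,(L/\mu)\sqrt{2\Lambda/n}\}$. Direct calculation gives, for $\Lambda>0$,

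$$\Psi(\Lambda)=L\varepsilon\sqrt n\min_{z\ge x,\ z>0}\Big\{\frac{z-x}2+\frac\Lambda z\Big\},\tag{1}$$

with minimizer $z=\max\{x,\sqrt{2\Lambda}\}$. Thus $\Psi$ is increasing and concave, with $\Psi(0)=0$. In particular, it is subadditive, and $\Psi(c\Lambda)\le c\Psi(\Lambda)$ for $c\ge1$. Since $\mu nr^*\le L\sqrt{2n\Lambda}$,

$$\Psi(\Lambda)\le Lr^*\sqrt{2n\Lambda}=\min\{L\varepsilon\sqrt{2n\Lambda},\,2L^2\Lambda/\mu\}\le2\Psi(\Lambda).\tag{2}$$

Consequently $s\sqrt{\Lambda/2}\le\Psi(\Lambda)\le4s\Lambda$ for $\Lambda\ge1$, and $\Psi(n)\ge nL\varepsilon/2$. Dropping the constraint $r\le\varepsilon$ gives $\Psi(\Lambda)\le L^2\Lambda/\mu$.

### A.2 Tools for upper bounds

Here we rescale the losses so that $L=1$. A *bettor* $j$ has a rate $\eta_j\ge0$ and a weight $\alpha_j>0$, and announces a vector $b_{j,i}\in\mathbb R^d$ before round $i$. Given vectors $\tilde g_i$, define

$$M_{j,t}=\exp\sum_{i\le t}\Big(\langle\tilde g_i,\eta_jw_i-b_{j,i}\rangle-\tfrac12\|\eta_jw_i-b_{j,i}\|^2\Big).$$

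**Lemma 1 (Aggregation).** *Fix $\theta\ge0$ and countably many bettors with $\sum_j\alpha_j<\infty$. A first-order learner can choose $w_i\in\mathcal K$, and then $\tilde g_i$ with $\|\tilde g_i\|\le1$, so that $\langle g_i,w_i-u\rangle\le\langle\tilde g_i,w_i-u\rangle$ for all $u\in\mathcal K$, and*

$$\theta\sum_{i=1}^n\langle\tilde g_i,w_i\rangle+\sum_j\alpha_jM_{j,n}\le\sum_j\alpha_j.$$

*Proof.* Let $\phi(y)=\nabla\ln\cosh\|y\|=y\tanh(\|y\|)/\|y\|$. For $\|g\|\le1$, convexity of the exponential on $[-\|y\|,\|y\|]$ gives

$$e^{\langle g,y\rangle}\le\cosh(\|y\|)\,(1+\langle g,\phi(y)\rangle)\le e^{\|y\|^2/2}(1+\langle g,\phi(y)\rangle).\tag{3}$$

In particular, $M_{j,i}\le2^i$. Hence the series

$$E_i(w)=\theta w+\sum_j\alpha_jM_{j,i-1}\,\phi(\eta_jw-b_{j,i})$$

converges uniformly. Each term is the gradient of a $C^1$ convex function, so the sum is too. Let $w_i$ minimize that function over $\mathcal K$, and put $E=E_i(w_i)$. Then $\langle E,u-w_i\rangle\ge0$ for all $u\in\mathcal K$.

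Let $\tilde g_i$ be the projection of $g_i$ onto $\{g:\langle g,E\rangle\le0\}$. It has norm at most one and equals $g_i-cE$ for some $c\ge0$. This proves the comparison with $g_i$. By (3), the quantity $\theta\sum_{t\le i}\langle\tilde g_t,w_t\rangle+\sum_j\alpha_jM_{j,i}$ changes in round $i$ by at most $\langle\tilde g_i,E\rangle\le0$. ∎

For $\eta\ge0$ and $u\in\mathbb R^d$, define

$$q_\eta(u)=\sum_{i=1}^n\Big(\langle\tilde g_i,w_i-u\rangle-\frac\eta2\|w_i-u\|^2\Big)=A_\eta+\langle Y_n,u\rangle-\frac{\eta n}2\|u\|^2,$$

where $A_\eta=q_\eta(0)$, $y_i=\eta w_i-\tilde g_i$ and $Y_t=\sum_{i\le t}y_i$. Put $\zeta_\eta=\|Y_n\|/\sqrt n$. Strong convexity and Lemma 1 give $r_n(u)\le q_\eta(u)$ whenever $u\in\mathcal K$ and $\eta\le\mu$.

The *ridge family at rate $\eta$* consists of bettors $j\ge1$ with rate $\eta$, relative weights $\pi_j=1/(j(j+1))$, and announcements $b_{j,i}=Y_{i-1}/(n4^{-j}+i)$. Write $\bar M_\eta=\sum_j\pi_jM_{j,n}$.

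**Lemma 2 (Ridge family).** *For $0\le\eta\le\mu$ and $z\ge1$,*

$$\ln\bar M_\eta\ge\eta A_\eta+z\zeta_\eta-\frac{z^2}2-\ln z-\rho(z),\qquad\rho(z)=10+2\ln(2+\log_2z)+4\mu D\ln z.$$

*Proof.* Choose $j$ with $2^{j-1}\le z<2^j$. Write $\lambda=n4^{-j}$ and $b_i=b_{j,i}$. Expanding squares gives

$$\ln M_{j,n}=\eta A_\eta+\sum_i\Big(\langle b_i,y_i\rangle-\frac{\|b_i\|^2}2\Big),$$

$$\langle b_i,y_i\rangle-\frac{\|b_i\|^2}2\ge\frac{\|Y_i\|^2}{2(\lambda+i)}-\frac{\|Y_{i-1}\|^2}{2(\lambda+i-1)}-\frac{\|y_i\|^2}{2(\lambda+i)}.$$

We have $\|y_i\|^2\le\gamma:=(1+\mu D)^2\le\min\{9,1+4\mu D\}$. Summing yields

$$\ln M_{j,n}\ge\eta A_\eta+\frac{\zeta_\eta^2}{2(1+4^{-j})}-\frac\gamma2\ln(1+4^j).$$

The middle term is at least $z\zeta_\eta-z^2(1+4^{-j})/2\ge z\zeta_\eta-z^2/2-1/2$. Finally, $\frac12\ln(1+4^j)\le1+\ln z$ and $\ln(1/\pi_j)\le2\ln(2+\log_2z)$. ∎

### A.3 Tools for lower bounds

Let $S_m=\sigma_1+\dots+\sigma_m$ be a sum of independent uniform signs. For $|t|\le1$, put

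$$I(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}\le\frac{t^2}2+\frac{t^4}4.$$

**Lemma 3 (Binomial tail).** *If $2\le z\le\sqrt m/2$, then*

$$-\ln\Pr(S_m\ge z\sqrt m)\le z^2/2+\ln z+4+2z^4/m.$$

*Proof.* For $|j|<m$ with the parity of $m$, the standard binomial estimate gives $\Pr(S_m=j)\ge(2m)^{-1/2}e^{-mI(j/m)}$ (Ash, 1965, Lemma 4.7.1). The interval $[z\sqrt m,(z+2/z)\sqrt m]$ lies in $[0,3m/4]$ and contains at least $\sqrt m/(2z)$ such integers. Each has $mI(j/m)\le z^2/2+5/2+2z^4/m$. Sum their probabilities. ∎

**Conventions for the lower bounds in Theorems 1 and 3.** Replace each action of a randomized algorithm by its expectation given the preceding losses. By Jensen's inequality, this deterministic algorithm has no larger regret on any task. Denote its worst-case regret function by $B$. Losses chosen in response to a deterministic algorithm form a fixed task.

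Rescale so that $L-\mu D=1$. Then $1\le L\le2$ and $\beta:=\mu\varepsilon\le1/2$, because $\varepsilon\le D/2$. Replacing $L$ by $1$ in the definitions changes $\Lambda_1$ and $\Lambda_2$ by $O(1)$. It decreases $V$, and $\Psi$ at a fixed argument, by a factor of at most $L^2=1+O(\mu D/L)$. These changes fit within the stated errors, so in those two proofs we evaluate $x,s,\Lambda,\Psi,V$ with $1$ in place of $L$.

Let $e_1$ be a unit vector in the span of the interior ball, and write $F_t=\sum_{i\le t}\ell_i$.

**Anchoring.** Suppose that $u\in\mathcal K$ and $\|\nabla F_t(u)\|<n-t$. Fill the remaining rounds with the admissible loss $\|w-u\|+\frac\mu2\|w-u\|^2$. Then

$$F_n(w)-F_n(u)\ge\big(n-t-\|\nabla F_t(u)\|\big)\|w-u\|,$$

so $u$ is the unique optimizer. The added rounds have nonnegative regret against $u$. Therefore

$$\sum_{i\le t}\ell_i(w_i)-F_t(u)\le B(\|u\|).\tag{4}$$

Anchoring from the first round, at whichever of $\pm\varepsilon e_1$ is farther from $w_1$, also shows that $B(\varepsilon)\ge\varepsilon$.

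**Lemma 4 (Two-phase adversary).** *Let $m,k,N$ be nonnegative integers, with $N=0$ if $d=1$, such that*

$$m+N+k+\sqrt N+\beta m<n.\tag{5}$$

*Suppose either that $m\ge k\ge1$ and the hypothesis of Theorem 3 holds with $C<\infty$, or that $m=k=0<N$. Then, for some $a>0$,*

$$B(\varepsilon)\ge\frac{a\varepsilon^2}2+\frac{k^2}{2a}+\sum_{j=1}^N\frac1{2(a+\mu j)}-\frac{\mu m\varepsilon^2}2-\frac C{\Pr(S_m\ge k)}.\tag{6}$$

*The last term is omitted when $k=0$.*

*Proof.* **Step 1: A rare excursion.** If $k=0$, skip this step and set $\tau=0$. Otherwise play $\ell_i(w)=\frac\mu2\|w\|^2-\sigma_i\langle e_1,w\rangle$ until the time $\tau$ at which $|S_i|$ first equals $k$ or $i=m$. Let $Z=\sum_{i\le\tau}\ell_i(w_i)$. Optional stopping gives $\mathbb EZ\ge0$.

On each path, one of the points $\pm\varepsilon_0e_1$ has $F_\tau\le\mu n\varepsilon_0^2/2$. The gradient of $F_\tau$ there has norm at most $\beta m+k<n-\tau$. By (4), $Z\le C$ on every path.

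Thus $C-Z$ is nonnegative with mean at most $C$. The event $|S_\tau|=k$ has probability at least $\Pr(S_m\ge k)$. Some path in this event therefore has $Z\ge-C/\Pr(S_m\ge k)$. Fix that path.

**Step 2: Orthogonal gradients.** Choose $a>0$ such that, with $a_j=a+\mu j$,

$$\frac{k^2}{a^2}+\sum_{j=1}^N\frac1{a_j^2}=\varepsilon^2.$$

This is possible because the left side tends to zero as $a\to\infty$, while its limit as $a\downarrow0$ is at least $\mu^{-2}>\varepsilon^2$. Note that $a\varepsilon\le k+\sqrt N$.

Set $u_0=S_\tau e_1/a$. In round $\tau+j$, for $1\le j\le N$, choose a unit vector $\xi_j$ in the plane of the disc with $\xi_j\perp u_{j-1}$ and $\langle\xi_j,w_{\tau+j}\rangle\le0$. Define

$$\ell_{\tau+j}(w)=\frac\mu2\|w-u_{j-1}\|^2-\langle\xi_j,w-u_{j-1}\rangle,\qquad u_j=u_{j-1}+\frac{\xi_j}{a_j}.$$

The learner's loss in this round is nonnegative. Since $\|u_j\|^2=\|u_{j-1}\|^2+a_j^{-2}$, we have $\|u_N\|=\varepsilon$, and every $u_j$ lies in the disc. Hence these losses are admissible.

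**Step 3: Anchor at $u_N$.** Put $\lambda=a-\mu\tau$. Completing the square inductively gives

$$\frac\lambda2\|w\|^2+F_{\tau+j}(w)=\frac{a_j}2\|w-u_j\|^2-\frac{k^2}{2a}-\sum_{l=1}^j\frac1{2a_l}.$$

It follows that

$$-F_{\tau+N}(u_N)=\frac{\lambda\varepsilon^2}2+\frac{k^2}{2a}+\sum_{l=1}^N\frac1{2a_l},\qquad\|\nabla F_{\tau+N}(u_N)\|=|\lambda|\varepsilon\le k+\sqrt N+\beta m.$$

By (5), we may apply (4) at $u_N$. Together with $\lambda\ge a-\mu m$ and the bound on $Z$, this proves (6). ∎

## B Proofs

### B.1 Known distance

*Proof of Theorem 1.* We first verify the formula for $V$. The case $\mu=0$ is immediate. For $\mu>0$, substitute $t=\mu n/\lambda$ to get

$$V=\frac{L^2}\mu\min_{t>0}\Big\{\frac{x^2}{2t}+\frac12\ln(1+t)\Big\}.$$

The minimizer satisfies $t^2=x^2(1+t)$, which gives the value $v(x)$. The derivative $v'(x)=2/(x+\sqrt{x^2+4})$ is decreasing and at least $1/(1+x)$. Thus $v(x)/x$ decreases, $v(x)\ge\ln(1+x)$, and $V\ge s$.

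For OGD, put $\lambda_i=\lambda+\mu i$. The projection inequality and strong convexity give

$$\ell_i(w_i)-\ell_i(u)\le\frac{\lambda_{i-1}}2\|w_i-u\|^2-\frac{\lambda_i}2\|w_{i+1}-u\|^2+\frac{L^2}{2\lambda_i}.$$

Summing and comparing with the integral proves the upper bound.

For the lower bound, the case $n\le3$ follows from $B(\varepsilon)\ge\varepsilon\gtrsim V$. Otherwise apply Lemma 4 with $m=k=0$ and $N=n-\lceil\sqrt n\rceil\ge n/4$. It gives

$$B(\varepsilon)+\frac{\mu\varepsilon^2}2\ge\frac{(a+\mu)\varepsilon^2}2+\int_0^N\frac{dt}{2(a+\mu+\mu t)}\ge\sqrt{N/n}\;V.$$

The last step uses the formula for $V$ at horizon $N$ and the monotonicity of $v(x)/x$. The first claim follows from $\mu\varepsilon^2\le\varepsilon\le B(\varepsilon)$. The second follows from $\mu\varepsilon^2/V\le\mu\varepsilon^2/s=\beta(n^{-1/2}+\beta)=O(\mu D/L)$. ∎

### B.2 Unknown distance

*Proof of Theorem 2.* Take $L=1$. Apply Lemma 1 to the ridge family at rate $\mu$, with total weight $C$.

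- If $\mu>0$, take $\theta=0$ and add a bettor with rate $\mu$, announcement $0$ and weight $1/\mu$. Its final value of $M$ is $e^{\mu A_\mu}$.
- If $\mu=0$, take $\theta=1$.

Put $U=e^{-\mu A_\mu}\bar M_\mu$. For $\mu>0$, the lemma gives $e^{\mu A_\mu}(1+\mu CU)\le1+\mu C$, so $A_\mu\le C-\mu^{-1}\ln(1+\mu CU)$. For $\mu=0$, it gives $A_0\le C-CU$. The function $p\mapsto p\ln(1+CU/p)$ increases to $CU$. In both cases, therefore,

$$A_\mu\le C\qquad\text{and}\qquad A_\mu\le C-p\ln(CU/p)\quad\text{for finite }p\in(0,1/\mu].$$

Since $\|Y_n\|\le3n$, the first inequality gives $q_\mu(u)\le C+3n\varepsilon$. This also settles $\varepsilon=0$.

For $\varepsilon>0$ and $z\ge\max\{1,x\}$, take $p=\varepsilon\sqrt n/z$. Combine the second inequality with Lemma 2 and $q_\mu(u)\le A_\mu+\varepsilon\sqrt n(\zeta_\mu-x/2)$. The terms in $\zeta_\mu$ cancel, leaving

$$q_\mu(u)\le C+\varepsilon\sqrt n\Big[\frac{z-x}2+\frac{\ln(\varepsilon\sqrt n/C)+\rho(z)}z\Big].\tag{7}$$

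Choose $z=\max\{x,\sqrt{2\Lambda_2}\}$. Both $\ln z$ and $\ln(\varepsilon\sqrt n/C)$ are at most $\Lambda_2$, so $\rho(z)=O(\Lambda_2\delta(\Lambda_2))$. Now apply (1). ∎

### B.3 Lower bound under a consistency budget

*Proof of Theorem 3.* We use the conventions of Appendix A.3. Note that $Ce^{\Lambda_1}\le2s$ when $\Lambda_1\ge2$, and that the first two terms of (6) sum to at least $k\varepsilon$.

**Step 1: $B(\varepsilon)\gtrsim s$.** For $n\le2$, use $B(\varepsilon)\ge\varepsilon$. Otherwise play the random losses from Step 1 of Lemma 4 for exactly $m=\lfloor\min\{n/3,\beta^{-2}\}\rfloor$ rounds. Anchor at the better of $\pm\varepsilon e_1$, where the gradient has norm at most $3m/2<n-m$. By (4) and Khintchine's inequality $\mathbb E|S_m|\ge\sqrt{m/2}$,

$$B(\varepsilon)\ge\varepsilon\big(\sqrt{m/2}-\beta m/2\big)\ge\varepsilon\sqrt m/5\gtrsim s.$$

**Step 2: The bound up to constants.** Let $t=\min\{\Lambda_1,n\}$. We claim that $B(\varepsilon)\gtrsim\Psi(t)$. If $t$ is below a fixed absolute constant, this follows from Step 1 and $\Psi(t)\le4st$. For $t\ge64$, take

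$$z=\sqrt t/4,\qquad m=\min\{\lceil z^2/\beta^2\rceil,\lfloor n/3\rfloor\},\qquad k=\lceil z\sqrt m\rceil,\qquad N=0.$$

Then $m\ge4z^2$, $k\le m$, and (5) holds. Lemma 3 gives $\Pr(S_m\ge k)\ge e^{-3z^2}\ge e^{-\Lambda_1}$. Since $\beta^2m\le z^2+1/4$, inequality (6) yields

$$B(\varepsilon)\ge\varepsilon\sqrt m\,(z-\beta\sqrt m/2)-2s\ge\tfrac13\min\{z^2/\mu,\ \varepsilon z\sqrt n/2\}-2s.$$

By (2), the minimum is $\gtrsim\Psi(t)\ge s\sqrt{t/2}$. It absorbs $2s$ once $t$ exceeds an absolute constant. This proves the claim, and hence the first assertion for $d=1$.

For $d\ge2$, Theorem 1 also gives $B(\varepsilon)\gtrsim V\ge\Psi(\ln(1+x))$. Subadditivity of $\Psi$ completes the first assertion.

**Step 3: Parameters for the sharp bound.** Write $\bar\delta=\bar\delta(\Lambda)$, and let $c_1$ be a large absolute constant, fixed below. We may assume that $\bar\delta$ is smaller than a constant depending only on $c_1$, since otherwise the assertion follows from $B(\varepsilon)\ge0$. In particular, $\Lambda$ and $n/\Lambda$ are large.

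Suppose first that $\Lambda_1-c_1\bar\delta\Lambda<2$. Then $d\ge2$ and $\ln(1+x)\ge(1-O(\bar\delta))\Lambda$. The result follows from Theorem 1 and $V\ge\Psi(\ln(1+x))$.

Otherwise set

$$z^2=2(\Lambda_1-c_1\bar\delta\Lambda),\qquad m=\min\{\lceil z^2/\beta^2\rceil,\lfloor n-4z\sqrt n\rfloor\},\qquad k=\lceil z\sqrt m\rceil.$$

Here $4\le z^2\le2\Lambda$, $m\ge4z^2$, and $z^2/m\le\beta^2+2z^2/n=O(\bar\delta)$. By Lemma 3,

$$-\ln\Pr(S_m\ge k)\le\Lambda_1-c_1\bar\delta\Lambda+O(\bar\delta\Lambda),$$

with an implied constant independent of $c_1$. Since $\bar\delta\Lambda\ge\ln(e\Lambda)$, we can fix $c_1$ so that the right side is at most $\Lambda_1-\ln\Lambda$. Then $C/\Pr(S_m\ge k)\le2s/\Lambda=O(\bar\delta)\Psi(\Lambda)$.

**Step 4: The case $d=1$ or $x\le\Lambda$.** Here $\Lambda_1\ge\Lambda-\ln(1+\Lambda)$, so $z=(1+O(\bar\delta))\sqrt{2\Lambda}$. Take $N=0$. Condition (5) holds because

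$$k+\beta m\le z\sqrt n+1+(z+\tfrac12)\sqrt n<4z\sqrt n.$$

With $r=\varepsilon\sqrt{m/n}=(1+O(\bar\delta))r^*$, inequality (6) gives

$$B(\varepsilon)\ge rz\sqrt n-\frac{\mu n}2r^2-O(\bar\delta)\Psi(\Lambda).$$

By (2), both terms defining $\Psi(\Lambda)$ at $r^*$ have size at most $2\Psi(\Lambda)$. The right side is therefore at least $(1-O(\bar\delta))\Psi(\Lambda)$.

**Step 5: The case $d\ge2$ and $x>\Lambda$.** Now $\Psi(\Lambda)=\Lambda/\mu$ and $m=\lceil z^2/\beta^2\rceil\le2n/\Lambda+1$. Thus (5) holds with $N=\lfloor n/2\rfloor$. Put $y=\mu a\varepsilon^2$, multiply (6) by $\mu$, and compare its sum with an integral:

$$\mu B(\varepsilon)\ge\frac y2+\frac{\beta^2k^2}{2y}+\frac12\ln\frac{y+\beta^2(N+1)}{y+\beta^2}-\frac{z^2}2-1.$$

If $y>4\Lambda$, the right side is at least $\Lambda-1$. If $y\le4\Lambda$, the first two terms sum to at least $\beta k\ge z^2$, and $\beta^2(N+1)\ge x^2/2$. Hence

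$$\mu B(\varepsilon)\ge\frac{z^2}2+\frac12\ln\frac{x^2}{2(4\Lambda+1)}-1\ge(1-O(\bar\delta))\Lambda.\qquad∎$$

### B.4 The frontier and the price of unknown distance

*Proof of Theorem 4.* The lower bounds are Theorem 3 with $\varepsilon_0=0$.

For the upper bounds, take $L=1$ and run Theorem 2 with budget $C'=\min\{C,s/\Lambda_2\}$. This increases $\Lambda_2$ by at most $\ln(1+\Lambda_2)$. Also $C'\le n\varepsilon$ and $C'=O(\Psi(\Lambda_2)/\Lambda_2)$. Hence

$$\mathfrak R(\varepsilon,C)\le\min\{4n\varepsilon,\ (1+O(\delta(\Lambda_2)))\Psi(\Lambda_2)\}.$$

Since $\Psi(n)\ge n\varepsilon/2$, this proves both upper bounds for $d\ge2$. It also proves them for $d=1$ and $x\le2\Lambda_1$, because then $\Lambda_2\le\Lambda_1+\ln(1+2\Lambda_1)$.

It remains to treat $d=1$ and $x>2\Lambda_1$. Here $\Lambda_1\le n$, $\Psi(\Lambda_1)=\Lambda_1/\mu$ and $s\ge1/(2\mu)$. Put $C'=\min\{C,1/\mu\}$. Apply Lemma 1 with $\theta=0$ to three bettors of rate $\mu$. Their announcements are $0,\mu\varepsilon,-\mu\varepsilon$ and their weights are $1/\mu,C'/2,C'/2$. This gives

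$$e^{\mu q_\mu(0)}+\frac{\mu C'}2\big(e^{\mu q_\mu(\varepsilon)}+e^{\mu q_\mu(-\varepsilon)}\big)\le1+\mu C'.$$

So $q_\mu(0)\le C$ and $\mu q_\mu(\pm\varepsilon)\le\ln(2+2/(\mu C'))\le\Lambda_1+\ln4$. Every task at distance $\varepsilon$ has an optimizer in $\{\pm\varepsilon\}$. ∎

*Proof of Corollary 1.* **(a)** Theorem 2 with $C=L\varepsilon_0\sqrt n$ has $\Lambda_2\le\Gamma+1$ throughout the range. It gives $\kappa\le\min\{3\sqrt n,\sqrt{2\Gamma}\}+O(1)$.

Conversely, it suffices to consider algorithms with ratio at most $2\Gamma$. Theorem 3 applies to them at $\varepsilon_1$ with $C=2\Gamma L\varepsilon_0\sqrt n$. Then $\Lambda\ge1$ and $\Lambda=\Gamma+O(\ln(e\Gamma))$, which gives both lower bounds.

**(b)** Use Theorem 2 with $C=L\varepsilon_0\sqrt n$. Throughout the range, $C\le2V(\varepsilon)$ and $\Lambda_2\le\Gamma+\ln(1+x)+2$.

If $x\le\sqrt\Gamma/\ln^2\Gamma$, then $V\ge s$ bounds the ratio by $O((1+x)\sqrt\Gamma)=o(\Gamma/\ln\Gamma)$. For larger $x$ we have $\Lambda_2\ge\Gamma$, and the ratio is at most

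$$2+(1+o(1))\frac{\Lambda_2}{\ln(1+x)}\le(2+o(1))\frac\Gamma{\ln\Gamma}.$$

Conversely, an algorithm with ratio at most $\Gamma$ satisfies the hypothesis of Theorem 3 with $C=2\Gamma x_0L^2/\mu$. Apply that theorem at $x=\sqrt{2\Gamma}$. There $\Lambda\sim\Gamma$, and $\Lambda/n\to0$ because $2\Gamma\le n(\mu D/L)^2$. Finally, $\Psi(\Lambda)\sim\Gamma L^2/\mu$ and $V\sim(L^2/2\mu)\ln\Gamma$.

**(c)** With $C=L^2/\mu$ we have $\Lambda_2=\ln x+O(1)$. Theorem 2 and $v(x)\ge\ln(1+x)$ give $\kappa\le1+o(1)$. The hypotheses force $n\to\infty$, so Theorem 1 gives the converse. ∎

### B.5 Upper bound with unknown curvature

*Proof of Theorem 5.* Take $L=1$ and apply Lemma 1 with $\theta=1$. Give total weight $C/2$ to the ridge family at rate $0$. For integers $k\in\mathbb Z$ and $l\ge1$, give total weight $C\omega_{k,l}/2$ to the ridge family at rate $\eta_{k,l}=e^{k/l}/C$, where $\omega_{k,l}=\pi_{|k|+1}\pi_l/2$. The weights sum to at most $C$, so

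$$\frac C2\bar M_0+\frac C2\sum_{k,l}\omega_{k,l}\bar M_{\eta_{k,l}}\le C-A_0.\tag{8}$$

In particular, $A_\eta\le A_0\le C$ for all $\eta\ge0$, and $q_0(u)\le C+n\varepsilon$. The derivation of (7), applied to the family at rate zero, gives for all nonzero $u'\in\mathbb R^d$ and $z\ge1$

$$q_0(u')\le C+\|u'\|\sqrt n\Big[\frac z2+\frac{\ln(2\|u'\|\sqrt n/C)+\rho(z)}z\Big].\tag{9}$$

Assume $\varepsilon>0$ and write $\Lambda=\Lambda_2$. Three cases are immediate.

- If $q_0(u)<0$, there is nothing to prove.
- If $\varepsilon\sqrt n\le e^{-13}C$, then (9) with $z=1$ gives $q_0(u)\le C$.
- If $x\le1/\Lambda$, then (9) with $z=\sqrt{2\Lambda}$ suffices, because $\Psi(\Lambda)=\varepsilon\sqrt n(\sqrt{2\Lambda}-x/2)$.

In the remaining case, $\mu C=xC/(\varepsilon\sqrt n)$ lies in $[e^{-\Lambda}/\Lambda,\,e^{13+\Lambda}]$. Take $l=\lceil\Lambda\rceil$, $k=\lfloor l\ln(\mu C)\rfloor$ and $\eta=\eta_{k,l}$. Then $e^{-1/\Lambda}\mu\le\eta\le\mu$ and $\ln(1/\omega_{k,l})=O(\ln(e\Lambda))$.

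Since $q_0$ is affine and $q_0(u)\ge0$, inequality (9) with $z=\sqrt{2\Lambda}$ gives

$$-A_0=q_0(2u)-2q_0(u)\le C+O(\varepsilon\sqrt{n\Lambda}).$$

By (8), $\ln\bar M_\eta\le\Lambda+O(\ln(e\Lambda))$.

Put $x'=\eta\varepsilon\sqrt n$, $\Lambda^+=\Lambda+\ln(1+x)$ and $z=\max\{x',\sqrt{2\Lambda^+}\}$. Bounding $\zeta_\eta$ by Lemma 2 gives

$$q_\eta(u)\le\Big(1-\frac{x'}z\Big)A_\eta+\varepsilon\sqrt n\Big[\frac{z-x'}2+\frac{\ln\bar M_\eta+\ln z+\rho(z)}z\Big].$$

The first term is at most $C$. The last numerator is at most $(1+O(\delta(\Lambda)))\Lambda^+$. By (1), the second term is at most $(1+O(\delta(\Lambda)))\Psi_\eta(\Lambda^+)$, where $\Psi_\eta$ denotes $\Psi$ with modulus $\eta$. Substituting $r\eta/\mu$ for $r$ in the definition of $\Psi$ shows that $\Psi_\eta\le(\mu/\eta)\Psi$. ∎

### B.6 Lower bound with unknown curvature

*Proof of Theorem 6.* Write $\Lambda=\Lambda_2$. As before, we may assume that $\bar\delta(\Lambda)$ is small. If $x\le\Lambda^2$, then $\ln(1+x)=O(\ln\Lambda)$ and Theorem 3 suffices.

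So let $x>\Lambda^2$. Rescale so that $L-2\mu D=1$, which gives $L=1+O(\bar\delta)\le2$. Let $B^*$ be the supremum in the theorem. It suffices to show that

$$(1+\mu D)\,\mu B^*\ge\Lambda+\ln x-O(\ln\Lambda),\tag{10}$$

and we may assume $\mu B^*\le2\Lambda$. The condition $C\le L^2/\mu$ gives $L\varepsilon\sqrt n/C\ge x$. Hence $\Lambda=\ln(\varepsilon\sqrt n/C)+O(1)$, and $H:=\varepsilon\sqrt n/\Lambda$ exceeds $C$.

**Step 1: Wealth is nonnegative.** Let $m=\lfloor n/4\rfloor$ and $p_i=\langle e_1,w_i\rangle$. For signs $\sigma_1,\dots,\sigma_m$, play the admissible losses

$$\ell_i(w)=\sigma_i(\langle e_1,w\rangle-p_i)+\frac\mu2\|w-p_ie_1\|^2.$$

Every prefix can be anchored at any point of $\mathcal K$, because $mL<n-m$.

The linearizations of these losses at the points $w_i$ produce the same feedback, and hence the same actions. Anchoring a linearized prefix at $0$ gives a task in $\mathcal T_0$ at distance zero. So $\sum_{i\le t}\langle g_i,w_i\rangle\le C$ for all $t\le m$. Since $\langle g_i,w_i\rangle=\sigma_ip_i+\mu\|w_i-p_ie_1\|^2$, every sign sequence satisfies

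$$W_t:=C-\sum_{i\le t}\sigma_ip_i\ge0.$$

Considering both values of $\sigma_i$ gives $|p_i|\le W_{i-1}$, so $W_i\le2W_{i-1}$. Under the uniform law $P$ on signs, $W$ is a nonnegative martingale. Therefore $P(\max_tW_t\ge H)\le C/H$.

**Step 2: Regret bounds relative entropy.** For $u\in[\varepsilon/2,\varepsilon]$, let $Q_u$ be the law under which $\sigma_i$ has conditional mean $\mu(p_i-u)$. This mean has magnitude at most $\mu D\le1/2$. Anchoring at $ue_1$ gives, on every path,

$$\sum_{i\le m}\Big(\sigma_i(p_i-u)-\frac\mu2(p_i-u)^2\Big)\le B^*.$$

Taking expectations yields $\mathbb E_{Q_u}\sum_i(p_i-u)^2\le2B^*/\mu\le4\Lambda/\mu^2$. By the chain rule,

$$\mathrm{KL}(Q_u\|P)=\mathbb E_{Q_u}\sum_{i\le m}I(\mu(p_i-u))\le(1+\mu D)\,\mu B^*.\tag{11}$$

**Step 3: Wealth reaches $H$ under $Q_u$.** Let $\tau$ be the first time that $W_t\ge H$, capped at $m$. On $\{\tau\ge i\}$, the conditional mean of $W_i^2-W_{i-1}^2$ is

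$$p_i^2-2\mu W_{i-1}p_i(p_i-u)\ge\frac{p_i^2}2-2\mu^2H^2(p_i-u)^2\ge\frac{u^2}4-\Big(\frac12+2\mu^2H^2\Big)(p_i-u)^2.$$

Since $0\le W_\tau\le2H$, summation gives $\frac{u^2}4\mathbb E_{Q_u}\tau\le4H^2+2\Lambda/\mu^2+8\Lambda H^2$. Consequently

$$Q_u(\max_tW_t<H)\le\mathbb E_{Q_u}\tau/m=O(1/\Lambda+\Lambda/x^2)=O(1/\Lambda).$$

**Step 4: Count distinguishable optima.** This step follows the packing argument of Rissanen (1984). Under $Q_u$, the statistic $\hat u=m^{-1}\sum_i(p_i-\sigma_i/\mu)$ has mean $u$ and variance at most $1/(\mu^2m)$. With $\Delta=\sqrt{\Lambda/m}/\mu$, Chebyshev's inequality and Step 3 show that

$$\mathcal E_u=\{|\hat u-u|<\Delta,\ \max_tW_t\ge H\}$$

has $Q_u(\mathcal E_u)\ge1-O(1/\Lambda)$.

Choose $J\ge\varepsilon/(4\Delta)\gtrsim x/\sqrt\Lambda$ points of $[\varepsilon/2,\varepsilon]$ with spacing $2\Delta$. Their events $\mathcal E_u$ are disjoint. By Step 1, one of them has $P(\mathcal E_u)\le C/(HJ)$. For this point, data processing gives

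$$\mathrm{KL}(Q_u\|P)\ge(1-O(1/\Lambda))\ln\frac{HJ}C-\ln2\ge\Lambda+\ln x-O(\ln\Lambda),$$

where we used $\ln x\le\Lambda$. Together with (11), this proves (10). ∎
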